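# Marginal-Preserving Copula Active Subspaces: A KL Divergence Bound Modulo Additive Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and van Leeuwen approximate a $d$-dimensional noise law from its univariate marginals and the law of an $r$-dimensional projection of its normal scores. They bound the KL error by $\frac12T$, where $T$ is the mean square of the copula score outside the retained subspace. We show that the same ingredients, assembled by maximum entropy, give a model with exact marginals and error at most $\min\{\frac12T,\ R+7\mu T\}$. Here $R\le T$ is what remains of $T$ after the best coordinatewise correction of the score, and $\mu$ is the coherence of the subspace, which is $r/d$ for an evenly spread subspace. No convexity is assumed. A refined form recovers the sharp coefficient $\frac12$ on $R$. We also give an explicit corrected score covariance whose leading eigenspace has a comparable guarantee for smooth densities. On an explicit copula, its rank-one certificate is $O(1/d)$, while every reduction with a Gaussian reference and rank at most $d/2$ has error at least of order $d$.

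## 1. Introduction

Bayesian inference from an observation $y=\mathcal G(x)+n$ requires a model for the law of the noise $n\in\mathbb R^d$. The KL error of that model controls the average KL error of the posterior [3, (1.1)]. The copula active subspace method of Chen and van Leeuwen [3] builds the model from $d$ univariate densities and one $r$-dimensional density. Its main guarantee [3, Thm. 2.2, Cor. 2.3] bounds the error by half the sum of the $d-r$ discarded eigenvalues of the copula score covariance.

This sum can be of order $d$ even when one common factor causes all the dependence. Normal scores have unit variances, so variance gained along the factor is lost in the other directions. The model of [3] makes those directions standard Gaussian. It thereby distorts the marginals, a defect left open in [3, §SM4]. We remove the defect and prove a bound for the resulting model.

**Related work.** The bound of [3] is the Gaussian case of certified dimension reduction [16]. Its finite-sample analysis is in [4]. Li, Cui, Li, Marzouk and Zahm [10] sharpen it with a dimensional log-Sobolev inequality, and they also allow a Gaussian reference with fitted mean and covariance. Proposition 3.1 shows that neither a sharper inequality nor another Gaussian reference removes the loss of order $d$ in general. The framework of [16] admits other references if they are strongly log-concave up to a bounded perturbation, at a cost exponential in the size of the perturbation. Our correction ranges over all square-integrable coordinatewise functions, and the constants are universal.

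Maximum-entropy models with prescribed marginals are known as minimum information copulas [11, 14], and they are $I$-projections in the sense of [8]. The closest functional inequality in the literature is the projected log-Sobolev inequality of Conforti, Lacker and Pal [6]. It concerns entropic transport with quadratic cost and is proved there under a lower bound on the regularization. Their Lemma 4.7 bounds the derivative of a conditional mean in $L^1$ by a projected Fisher information, an idea related to Appendix D. We also borrow the transport proof of the log-Sobolev inequality [7, 12], covariance formulas for the curvature of entropic potentials [5], backfitting [2], and the use of coherence and diagonal dominance in factor analysis [13].

**Contributions.**

1. *A bound modulo additive scores.* For the marginal-preserving model, the part of the discarded score that coordinatewise functions explain is charged only in proportion to the coherence (Theorem 2.3).
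2. *A subspace in closed form.* One explicit correction of the score covariance gives a trace bound of the same form as [3]. For smooth densities, its leading eigenspace competes with every incoherent subspace and every coordinatewise correction (Theorem 2.5).
3. *Separation and sharpness.* The gain over all Gaussian-reference reductions can be of order $d$. The leading coefficient $\frac12$ is sharp, and a remainder term is necessary (Section 3).

Section 2 states the bounds, Section 3 gives the comparisons, and the appendices contain the main proofs.

## 2. Marginal-preserving dimension reduction

Let the noise have continuous marginal distribution functions $F_i$, and put $Z_i=\Phi^{-1}(F_i(n_i))$. The law $\pi$ of $Z$ has standard Gaussian marginals. This transform is almost surely invertible and preserves KL divergences, so we work with $\pi$ throughout. Write $\gamma_k$ for the standard Gaussian density on $\mathbb R^k$, and set

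$$
s=\nabla\log\pi,\qquad S(z)=\nabla\log(\pi/\gamma_d)(z)=s(z)+z,\qquad C=\mathbb E[SS^\top].
$$

Expectations are under $\pi$ unless indicated. The Euclidean norm is $|\cdot|$ and the $L^2(\pi)$ norm is $\|\cdot\|$. The symbols $\mathbb E_i,\operatorname{Var}_i,\operatorname{Cov}_i$ denote conditioning on $Z_i$, and their values are regarded as functions of $z_i$. Eigenvalues are listed in decreasing order.

**Assumption 2.1 (Finite score energy).** The density $\pi$ is positive and continuously differentiable, and $\operatorname{Tr}C<\infty$.

This is implied by [3, Assumption 2.1] and is in force throughout. It gives $s\in L^2(\pi)$ and, by the log-Sobolev inequality [9], $\mathrm{KL}(\pi\|\gamma_d)<\infty$.

### 2.1. The reduced model

Let $V\in\mathbb R^{d\times r}$ have orthonormal columns, with $r<d$, and let $V_\perp$ complete it to an orthogonal matrix. Set

$$
P=VV^\top,\qquad Q=I-P,\qquad U=V^\top Z,\qquad W=V_\perp^\top Z .
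$$

The model of [3] is $\pi_V=\pi_U\otimes\gamma_{d-r}$ in the coordinates $(U,W)$. Its main theorem states

$$
D(V):=\mathrm{KL}(\pi\|\pi_V)\le\tfrac12T(V),\qquad T(V):=\operatorname{Tr}(QC).\tag{2.1}
$$

Let $\mathcal Q(V)$ be the set of laws on $\mathbb R^d$ that have standard Gaussian marginals and give $V^\top z$ the law $\pi_U$. Let $\mathcal M(V)$ be the set of probability densities

$$
\exp\Big(g(V^\top z)+\sum_{i=1}^d b_i(z_i)\Big)\gamma_d(z)
$$

with bounded measurable $g,b_1,\dots,b_d$. As in [3], a member is described by one function of $r$ variables and $d$ functions of one variable.

**Proposition 2.2 (Maximum-entropy reduction).** *There is a unique minimizer $\pi_V^\star$ of $\mathrm{KL}(\cdot\|\gamma_d)$ on $\mathcal Q(V)$. It is a total-variation limit of members of $\mathcal M(V)$. The quantity*

$$
\Delta(V):=\mathrm{KL}(\pi\|\gamma_d)-\mathrm{KL}(\pi_V^\star\|\gamma_d)
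$$

*satisfies*

$$
\mathrm{KL}(\pi\|\pi_V^\star)\le\Delta(V)=\inf_{\nu\in\mathcal M(V)}\mathrm{KL}(\pi\|\nu),
\qquad
D(V)=\Delta(V)+\mathrm{KL}(\pi_V^\star\|\pi_V).\tag{2.2}
$$

*Proof.* See Appendix A.

The law $\pi_V^\star$ is determined by $V$ and $\pi_U$, so it uses no information beyond that used by $\pi_V$. By (2.2), $\Delta(V)\le D(V)$, strictly whenever $\pi_V$ distorts a marginal. Every upper bound on $D(V)$, including that of [10], therefore remains valid for $\Delta(V)$.

### 2.2. KL divergence upper bound

Call $a(z)=(a_1(z_1),\dots,a_d(z_d))$ an *additive field* if every $a_i\in L^2(\gamma_1)$. Let $\mathcal A$ be the space of these fields. Define the *residual energy* and the *coherence* by

$$
R(V):=\inf_{a\in\mathcal A}\|Q(S+a)\|^2,\qquad \mu(V):=\max_iP_{ii}.
$$

The *residual score* $\mathcal E$ is the element of least norm in $QS+\overline{Q\mathcal A}$. It satisfies $Q\mathcal E=\mathcal E$ and is orthogonal to $Q\mathcal A$. Hence

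$$
\mathbb E_i[\mathcal E_i]=0,\qquad \|\mathcal E\|^2=R,\qquad \|QS-\mathcal E\|^2=T-R.\tag{2.3}
$$

Put $\tau_i:=\mathbb E_i[\mathcal E_i^2]$, so that $\sum_i\mathbb E\tau_i=R$.

**Theorem 2.3 (KL divergence bound modulo additive scores).** *For every $V$ and every $t\in[0,1)$,*

$$
\Delta(V)\le\min\Big\{\frac T2,\ \ \frac{R}{2(1-t)}+\frac12\sum_{i=1}^d\mathbb E(\tau_i-4t)_++7\mu T\Big\}.\tag{2.4}
$$

*In particular,*

$$
\mathrm{KL}(\pi\|\pi_V^\star)\le\Delta(V)\le R(V)+7\mu(V)\operatorname{Tr}\big((I-VV^\top)C\big),\tag{2.5}
$$

*and*

$$
\Delta(V)\le\frac12\Big(\sqrt R+\frac14\Big[\sum_i\mathbb E\tau_i^2\Big]^{1/2}\Big)^2+7\mu T.\tag{2.6}
$$

*Proof.* See Appendix D.

Suppose that $\log(\pi/\gamma_d)=g(V^\top z)+\sum_ib_i(z_i)+\psi(z)$, with all terms $C^1$ and $b_i'\in L^2(\gamma_1)$. Then $R\le\|\nabla\psi\|^2$, however large or nonconvex $g$ and the $b_i$ are. At the subspace of [3], if $\mu=O(r/d)$, the term $\mu T$ is at most a constant times $r$ times the *mean* discarded eigenvalue. The bound (2.1) pays for their *sum*.

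The theorem also describes the error of the original model. The quantity $D_0(V):=\mathrm{KL}(\pi_V^\star\|\pi_V)$ depends only on $V$ and the $r$-dimensional law $\pi_U$, and

$$
D_0(V)\le D(V)\le D_0(V)+R+7\mu T .
$$

The proof has two parts. The first shows that a decreasing correction is charged only through the Gaussian average of its negative slope.

**Proposition 2.4 (Bound for a given correction).** *Let $a\in\mathcal A$ have locally absolutely continuous components. Suppose $a_i'\ge-\beta-h_i$ almost everywhere, where $\beta<1$ and $0\le h_i\in L^1(\gamma_1)$. Then, for every $V$,*

$$
\Delta(V)\le\frac{\|Q(S+a)\|^2}{2(1-\beta)}+2\sum_i\mathbb Eh_i(Z_i).\tag{2.7}
$$

*Proof.* See Appendix B.

The second part shows that the least-squares correction controls its own negative slope, by $\tau_i/4$ up to terms of order $\mu$.

### 2.3. A closed-form subspace

Let $J_i:=\mathbb E_i[S_i^2]$. Whenever the primitives of the $J_i$ lie in $L^2(\gamma_1)$, let $a_i^J$ be the primitive of $J_i$ with Gaussian mean zero, and set

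$$
C^J:=\mathbb E\big[(S+a^J)(S+a^J)^\top\big].
$$

This matrix does not depend on $V$. Let $V_r^J$ hold its $r$ leading eigenvectors.

**Theorem 2.5 (Corrected score covariance).**

*(i) For every $V$, $\Delta(V)\le\frac12\operatorname{Tr}(QC^J)$. At rank $r$ this bound is minimized by $V_r^J$, with value $\frac12\sum_{j>r}\lambda_j(C^J)$.*

*(ii) Suppose $\log\pi$ is $C^2$ with bounded Hessian and $\nabla^2\log\pi\succeq-LI$. Then $L\ge1$ and $C^J$ is defined. For every $V$ of rank $r$ with $\mu(V)\le1/(4\sqrt L)$,*

$$
\Delta(V_r^J)\le\frac12\sum_{j>r}\lambda_j(C^J)\le 9L\,R(V)+\frac92\,\mu(V)\big(L^2r+\Gamma(V)^2\big),\tag{2.8}
$$

*where $\Gamma(V)^2:=\mathbb E|V^\top(\nabla^2\log\pi)V|_F^2$ and $|\cdot|_F$ is the Frobenius norm.*

*Proof.* See Appendix E.

If the Hessian has operator norm at most $L$, then $\Gamma^2\le L^2r$. For $\mu=O(r/d)$ the last term of (2.8) is then $O(L^2r^2/d)$.

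## 3. Comparison and sharpness

### 3.1. Reductions with a Gaussian reference

The following lower bounds concern true errors, so they also bound from below every possible certificate for those models.

**Proposition 3.1 (Separation).**

*(i) Let $M=\mathbb E[ZZ^\top]$. For every $V$ of rank $r$,*

$$
D(V)\ge\frac{(\lambda_1(M)-r-1)_+^2}{4d}.
$$

*(ii) The density*

$$
\pi(z)=\frac{\cosh(z_1+\dots+z_d)}{\prod_i\cosh z_i}\,\gamma_d(z)\tag{3.1}
$$

*has standard Gaussian marginals. There is an absolute constant $\kappa_0>0$ with the following property. For every $V$ of rank $k<d$, every nondegenerate Gaussian density $\mathcal N$, and every probability density $\nu(z)=\ell(V^\top z)\mathcal N(z)$,*

$$
\mathrm{KL}(\pi\|\nu)\ge\kappa_0(d-k)-\log2.
$$

*(iii) For (3.1), $\Delta(V_1^J)\le\frac12\sum_{j>1}\lambda_j(C^J)=O(1/d)$.*

*Proof.* (i) Let $\omega_1\ge\dots\ge\omega_{d-r}$ be the eigenvalues of $V_\perp^\top MV_\perp$. Data processing and the Gaussian maximum-entropy property give the minorant of [10],

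$$
D(V)\ge\tfrac12\sum_j(\omega_j-1-\log\omega_j)\ge\tfrac14\sum_j(1-\omega_j)_+^2 .
$$

By interlacing, $\sum_{j\ge2}\omega_j\le\operatorname{Tr}M-\lambda_1(M)=d-\lambda_1(M)$. Thus $\sum_{j\ge2}(1-\omega_j)\ge\lambda_1(M)-r-1$, and Cauchy–Schwarz gives the claim.

(ii) The density (3.1) is the equal mixture of the two products $\prod_i(1\pm\tanh z_i)\gamma_1(z_i)$, so its marginals are standard Gaussian. Let $\sigma_0^2$ and $H_0$ be the common variance and differential entropy of the factors. The factors are not Gaussian, so

$$
\kappa_0:=\tfrac12\log(2\pi e\sigma_0^2)-H_0>0.
$$

Write $H$ for differential entropy. Conditioning on the mixture label gives $\operatorname{Cov}Z\succeq\sigma_0^2I$ and $H(Z)\le dH_0+\log2$.

The Zamir–Feder inequality [17] states that replacing independent coordinates by independent Gaussians with the same entropies cannot increase the entropy of a linear image. Applied given the label, it yields $H(U)\ge kH_0$. Hence $H(W\mid U)\le(d-k)H_0+\log2$.

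Under $\nu$, the law of $W$ given $U$ is Gaussian with an affine mean $BU+b$ and a constant covariance $\Sigma$. Under $\pi$, $\operatorname{Cov}(W-BU)\succeq\sigma_0^2I$. The chain rule therefore gives

$$
\mathrm{KL}(\pi\|\nu)\ge-H(W\mid U)+\tfrac12\log\det(2\pi\Sigma)+\tfrac12\sigma_0^2\operatorname{Tr}\Sigma^{-1}.
$$

The right side is smallest at $\Sigma=\sigma_0^2I$, which proves (ii).

(iii) Here $S_i=\tanh(\sum_jz_j)-\tanh z_i$. For $V=\mathbf 1/\sqrt d$, the correction $a_i=\tanh$ gives $R=0$, and $\mu=1/d$. The Hessian

$$
\nabla^2\log\pi=-I-\operatorname{diag}(\operatorname{sech}^2z_i)+\operatorname{sech}^2\Big(\sum_jz_j\Big)\mathbf 1\mathbf 1^\top
$$

is bounded and is at least $-2I$. Moreover,

$$
\Gamma^2\le8+2d^2\,\mathbb E\operatorname{sech}\Big(\sum_jZ_j\Big)=8+2d^2\Big(\int\frac{\gamma_1}{\cosh}\Big)^d=O(1).
$$

Apply (2.8) with $L=2$ and $d\ge6$. ∎

Part (i) shows that the obstruction is general. If $\lambda_1(M)\ge\alpha d$ for a fixed $\alpha>0$, the model of [3] has error at least of order $d$ at every rank $r=o(d)$.

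### 3.2. The coefficient and the remainder

**Proposition 3.2 (Sharpness).**

*(i) The ratio of the two sides of (2.6) can be arbitrarily close to one. Any universal inequality $\Delta\le\kappa R+c\mu T$ has $\kappa\ge\frac12$.*

*(ii) No universal inequality $\Delta\le\kappa R$ holds.*

*Proof.* (i) Let $V=v=(1,\dots,1,0)^\top/\sqrt{d-1}$. Let $Z$ be centered Gaussian with covariance $I+\rho(ve_d^\top+e_dv^\top)$, where $0<\rho<1$. Then $U$ is standard Gaussian, so $\pi_V^\star=\gamma_d$ and $\Delta=-\frac12\log(1-\rho^2)$. Also

$$
QS=\frac{\rho\,(U-\rho Z_d)}{1-\rho^2}\,e_d,
$$

which is orthogonal to $Q\mathcal A$ and so equals $\mathcal E$. Thus $R=T=\tau_d=\rho^2/(1-\rho^2)$, the other $\tau_i$ vanish, and $\mu=1/(d-1)$. Let $\rho\to0$ and $d\to\infty$.

(ii) Take independent standard Gaussians $G_0,\dots,G_d$, and let $v$ be as above. Put $Z_j=(G_0+G_j)/\sqrt2$ for $j<d$. Then $W=v^\top Z$ has variance $\sigma^2=d/2$. Put $Z_d=(W/\sigma+G_d)/\sqrt2$, and let $V$ span $v^\perp$.

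The component of $Z$ orthogonal to $v$ and $e_d$ is independent of $(W,Z_d)$. Replacing $Z_d$ by an independent standard Gaussian therefore produces a law in $\mathcal Q(V)$. This lowers the divergence from $\gamma_d$ by $\frac12\log2$, so $\Delta\ge\frac12\log2$. With $a(z)=(\sigma^{-2}-1)z$ we have $v^\top(S+a)=G_d/\sigma$, so $R\le2/d$. ∎

## 4. Limitations

The results concern population quantities, as does (2.1). We do not analyze the estimation of $J_i$ or the cost of computing $\pi_V^\star$, which requires solving a convex problem that $\pi_V$ does not. The bound (2.5) improves on $\frac12T$ only when $\mu$ is small and additive fields explain much of the discarded score. The best universal coefficient of $R$ in a bound of the form (2.5) lies in $[\frac12,1]$, and we do not determine it. We do not claim that the constant $7$ or the linear dependence on $\mu$ is optimal.

## 5. Conclusion

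Once the reduced model keeps the marginals exact, the score matters only modulo additive fields, up to a term proportional to the coherence. For smooth densities, one eigendecomposition still selects a certified subspace. This extends copula dimension reduction to strongly dependent laws for which no low-rank model with a Gaussian reference is accurate.

## Appendix A. The reduced model: proof of Proposition 2.2

The argument is the standard one for $I$-projections [8]. Enumerate as $f_1,f_2,\dots$ the sines and cosines, with rational frequencies, of $V^\top z$ and of each $z_i$. A law belongs to $\mathcal Q(V)$ exactly when it gives every $f_k$ the same mean as $\pi$ does.

Consider the concave function $f\mapsto\mathbb E_\pi f-\log\mathbb E_{\gamma_d}e^f$ on $\operatorname{span}(f_1,\dots,f_n)$ modulo constants. Since $\pi>0$, every nonconstant $f$ has $\mathbb E_\pi f<\sup f$. The function therefore tends to $-\infty$ along every ray and has a maximizer $f$. The law $\nu_n\propto e^f\gamma_d$ lies in $\mathcal M(V)$ and matches the first $n$ means. Every $\nu$ matching those means satisfies

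$$
\mathrm{KL}(\nu\|\gamma_d)=\mathrm{KL}(\nu\|\nu_n)+\mathrm{KL}(\nu_n\|\gamma_d).\tag{A.1}
$$

Taking $\nu=\nu_m$ with $m\ge n$, and then $\nu=\pi$, shows that $\mathrm{KL}(\nu_n\|\gamma_d)$ is nondecreasing and bounded. By (A.1) and Pinsker's inequality, $(\nu_n)$ is Cauchy in total variation. Its limit $\pi_V^\star$ lies in $\mathcal Q(V)$. Lower semicontinuity and (A.1) give

$$
\mathrm{KL}(\pi_V^\star\|\gamma_d)\le\lim_n\mathrm{KL}(\nu_n\|\gamma_d)\le\mathrm{KL}(\nu\|\gamma_d)\qquad\text{for all }\nu\in\mathcal Q(V).
$$

So $\pi_V^\star$ is a minimizer, unique by strict convexity, and the first inequality is an equality. Now (A.1) gives $\mathrm{KL}(\pi\|\nu_n)\to\Delta$, and lower semicontinuity gives $\mathrm{KL}(\pi\|\pi_V^\star)\le\Delta$.

For $\nu=e^f\gamma_d\in\mathcal M(V)$, the means of $f$ under $\pi$ and $\pi_V^\star$ agree. Hence $\mathrm{KL}(\pi\|\nu)=\Delta+\mathrm{KL}(\pi_V^\star\|\nu)\ge\Delta$. Finally, every $\nu\in\mathcal Q(V)$ satisfies $\mathrm{KL}(\nu\|\pi_V)=\mathrm{KL}(\nu\|\gamma_d)-\mathrm{KL}(\pi_U\|\gamma_r)$ by the chain rule. Subtracting the cases $\nu=\pi$ and $\nu=\pi_V^\star$ completes (2.2). ∎

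## Appendix B. Transport: proof of Proposition 2.4

We use the following inequality from [7, 12], in the generality of [1, §10.1.1 and Thm. 10.4.9]. Let $\rho_0=f\gamma_k$ and $\rho_1$ be laws with finite second moments and finite divergence from $\gamma_k$. Suppose $f$ is positive and $C^1$, with $\nabla\log f\in L^2(\rho_0)$. If $(X_0,X_1)$ is their optimal coupling for the quadratic cost, then

$$
\mathrm{KL}(\rho_0\|\gamma_k)-\mathrm{KL}(\rho_1\|\gamma_k)\le\mathbb E[\nabla\log f(X_0)\cdot(X_0-X_1)]-\tfrac12\mathbb E|X_0-X_1|^2 .
$$

Apply this to the conditional laws of $W$ given $U=u$ under $\pi$ and $\pi_V^\star$. The hypotheses hold for $\pi_U$-almost every $u$, by Fubini's theorem and the chain rule. The first conditional law has relative score $V_\perp^\top S$. The optimal couplings can be chosen measurably in $u$ [15, Cor. 5.22]. Integration in $u$ gives $Z\sim\pi$ and $Y\sim\pi_V^\star$ with $PZ=PY$ and

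$$
\Delta\le\mathbb E[S(Z)\cdot(Z-Y)]-\tfrac12\mathbb E|Z-Y|^2.\tag{B.1}
$$

The next lemma is where we use that $Y$ has the same marginals as $Z$.

**Lemma B.1.** *Let $X$ and $X'$ be standard Gaussian variables with any joint law. Let $m\in L^2(\gamma_1)$ be locally absolutely continuous, with $m'\ge-\beta-h$ and $0\le h\in L^1(\gamma_1)$. Then*

$$
-\mathbb E[m(X)(X-X')]\le\tfrac\beta2\,\mathbb E(X-X')^2+2\,\mathbb Eh(X).
$$

*Proof.* Since $\mathbb E[X(X-X')]=\frac12\mathbb E(X-X')^2$, replacing $m(x)$ by $m(x)+\beta x$ reduces the claim to $\beta=0$. Clipping first the values of $m$ and then its argument preserves $m'\ge-h$ and approximates $m$ in $L^2(\gamma_1)$. We may thus assume that $m'$ is integrable. Fubini's theorem gives

$$
\mathbb E[m(X)(X-X')]=\int m'(x)k(x)\,dx,\qquad k(x):=\mathbb E[(X-X')\mathbf 1_{X>x}].
$$

We have $\mathbb E[X\mathbf 1_{X>x}]=\gamma_1(x)$ and

$$
\mathbb E[\pm X'\mathbf 1_{X>x}]\le\mathbb E(\pm X'-x)_++x\,\mathbb P(X>x)=\gamma_1(x).
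$$

Hence $0\le k\le2\gamma_1$, and $\int m'k\ge-2\int h\gamma_1$. ∎

Since $Z-Y=Q(Z-Y)$,

$$
\mathbb E[S\cdot(Z-Y)]=\mathbb E[Q(S+a)\cdot(Z-Y)]-\sum_i\mathbb E[a_i(Z_i)(Z_i-Y_i)].
$$

Put $x=(\mathbb E|Z-Y|^2)^{1/2}$. By (B.1), Cauchy–Schwarz and Lemma B.1,

$$
\Delta\le\|Q(S+a)\|\,x-\tfrac{1-\beta}2x^2+2\sum_i\mathbb Eh_i .
$$

Maximizing over $x$ proves (2.7). ∎

## Appendix C. Conditional integration by parts

**Lemma C.1.** *Fix $i$. Let $\xi:\mathbb R^d\to\mathbb R^d$ and $F:\mathbb R^d\to\mathbb R$ be Lipschitz, and let $\eta\in\mathbb R^d$. Then $\mathbb E_iF$ has a locally absolutely continuous version, and almost everywhere*

$$
\mathbb E_i[\eta\cdot s]=-\eta_iz_i,\tag{C.1}
$$

$$
\eta_i\,(\mathbb E_iF)'=\mathbb E_i[\partial_\eta F]+\operatorname{Cov}_i(F,\eta\cdot s),\tag{C.2}
$$

$$
\mathbb E_i[\operatorname{div}\xi]=-\mathbb E_i[\xi\cdot s]\quad\text{if }\xi_i\equiv0.\tag{C.3}
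$$

*If $A\succeq0$ and $Ae_i=0$, then*

$$
\mathbb E_i[s^\top As]\le\mathbb E_i[S^\top AS]+2\operatorname{Tr}A.\tag{C.4}
$$

*Proof.* Let $\chi\in C_c^\infty(\mathbb R)$. Since $Z,s\in L^2(\pi)$, the field $\chi(z_i)\xi\pi$ lies in $W^{1,1}(\mathbb R^d)$, so its divergence integrates to zero. This says that

$$
(\gamma_1\mathbb E_i\xi_i)'=\gamma_1\mathbb E_i[\operatorname{div}\xi+\xi\cdot s]
$$

in distributions, with an integrable right side. Hence $\mathbb E_i\xi_i$ is locally absolutely continuous, and

$$
(\mathbb E_i\xi_i)'-z_i\,\mathbb E_i\xi_i=\mathbb E_i[\operatorname{div}\xi+\xi\cdot s].
$$

The cases $\xi=\eta$, $\xi=F\eta$ and $\xi_i\equiv0$ give (C.1)–(C.3).

Taking $\xi=Az$ in (C.3) gives $\mathbb E_i[s^\top AZ]=-\operatorname{Tr}A$. Therefore $\mathbb E_i[S^\top AS]=\mathbb E_i[s^\top As]-2\operatorname{Tr}A+\mathbb E_i[Z^\top AZ]$, which implies (C.4). ∎

## Appendix D. Proof of Theorem 2.3

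Write $p_i=P_{ii}$ and $q_i=1-p_i$. Since $P$ is an orthogonal projector,

$$
|P_{ij}|\le\mu,\qquad\sum_{j\ne i}P_{ij}^2=p_iq_i .
$$

The following lemma lets us integrate by parts using only discarded directions that leave $z_i$ fixed.

**Lemma D.1.** *Suppose $\mu\le1/12$. There are symmetric matrices $B_i$ and $A_i\succeq0$, for $1\le i\le d$, with $B_ie_i=A_ie_i=0$ and*

$$
(B_i)_{jj}=P_{ij}^2\quad(j\ne i),\qquad 2|x^\top B_iy|\le x^\top A_ix+y^\top A_iy\quad(x,y\in\mathbb R^d),
$$

$$
\operatorname{Tr}A_i\le\tfrac32p_iq_i,\qquad\sum_iA_i\preceq\tfrac53\mu Q .
$$

*Proof.* Put $\delta=\mu/(1-\mu)\le1/11$ and $\bar\mu=\mu(1-\mu)\le11/144$, so that $p_iq_i\le\bar\mu$. Let

$$
\Pi_i=Q-Qe_ie_i^\top Q/q_i,
$$

the orthogonal projector onto $\{y:Py=0,\ y_i=0\}$. For $j,k\ne i$, its entries are $Q_{jk}-P_{ij}P_{ik}/q_i$. In particular, $g_j:=(\Pi_i)_{jj}\ge1-\delta\ge10/11$.

The symmetric matrix $G_{jk}=(\Pi_i)_{jk}^2$, indexed by $j,k\ne i$, has diagonal entries $g_j^2$ and row sums $g_j$. It is diagonally dominant with margin $g_j(2g_j-1)\ge90/121>2/3$. Thus $|G\lambda|_1\ge\frac23|\lambda|_1$ for all $\lambda$, and the system

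$$
G\lambda^i=(P_{ij}^2)_{j\ne i}
$$

has a solution with $|\lambda^i|_1\le\frac32p_iq_i\le\frac18$. Set $\lambda^i_i=0$ and

$$
B_i=\Pi_i\operatorname{diag}(\lambda^i_j)\Pi_i,\qquad A_i=\Pi_i\operatorname{diag}(|\lambda^i_j|)\Pi_i .
$$

All claims except the last follow directly.

For distinct $i,j,k$ we have $G_{jk}\le2P_{jk}^2+2\delta^2P_{ij}^2$. Since $2\delta^2|\lambda^i|_1\le0.003$, row $j$ of the system gives

$$
\tfrac{100}{121}|\lambda^i_j|\le1.003\,P_{ij}^2+2\sum_{k\ne j}P_{jk}^2|\lambda^i_k| .
$$

Let $\Lambda=\max_j\sum_i|\lambda^i_j|$. Summing over $i\ne j$ and maximizing over $j$ yields $\frac{100}{121}\Lambda\le1.003\,\bar\mu+2\bar\mu\Lambda$. As $2\bar\mu\le11/72$, this gives $\Lambda\le\frac32\bar\mu$.

If $y=Qy$ and $j\ne i$, then $(\Pi_iy)_j=y_j+P_{ij}y_i/q_i$. By Minkowski's inequality,

$$
\sum_iy^\top A_iy\le\sum_{i,j}|\lambda^i_j|\,(|y_j|+\delta|y_i|)^2\le\tfrac32\bar\mu(1+\delta)^2|y|^2=\tfrac32\delta|y|^2\le\tfrac53\mu|y|^2 .
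$$

Since $A_i=QA_iQ$, the last claim follows. ∎

*Proof of Theorem 2.3.* The bound $\Delta\le T/2$ is Proposition 2.4 with $a=0$. It implies (2.4) if $\mu>1/12$ or $R/(1-t)>T$. Assume therefore that

$$
\mu\le1/12,\qquad R/(1-t)\le T.\tag{D.1}
$$

*Step 1: one backfitting update.* The infimum defining $R$ need not be attained. Choose a sequence of Lipschitz additive fields $a$ such that $\varepsilon:=Q(S+a)\to\mathcal E$ in $L^2(\pi)$. We suppress the sequence index. Define

$$
F_i(z)=\sum_{j\ne i}P_{ij}\big(z_j+a_j(z_j)\big),\qquad m_i=\mathbb E_i[F_i]/q_i .
$$

Then $m\in\mathcal A$, its components are locally absolutely continuous by Lemma C.1, and

$$
\varepsilon_i=(Qs)_i+q_i\big(z_i+a_i(z_i)\big)-F_i.\tag{D.2}
$$

By (C.1), $\mathbb E_i\varepsilon_i=q_i(a_i-m_i)$. The left side tends to $0$ in $L^2$ by (2.3), so $\|m-a\|\to0$. With $\tilde\tau_i:=\mathbb E_i[\varepsilon_i^2]$, it follows that

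$$
\|Q(S+m)\|^2\to R,\qquad\|Qa\|^2\to T-R,\qquad\tilde\tau_i\to\tau_i\ \text{ in }L^1(\gamma_1).\tag{D.3}
$$

*Step 2: the slope of the update.* Apply (C.2) to $F_i$ with $\eta=Qe_i$. Here $\eta_i=q_i$, and $\eta_j=-P_{ij}$ for $j\ne i$. We obtain

$$
q_i^2m_i'=-p_iq_i-\sum_{j\ne i}P_{ij}^2\,\mathbb E_i[a_j']+\operatorname{Cov}_i\big(F_i,(Qs)_i\big).\tag{D.4}
$$

By (D.2), $(Qs)_i$ differs from $F_i+\varepsilon_i$ by a function of $z_i$. Completing the square,

$$
\operatorname{Cov}_i\big(F_i,(Qs)_i\big)=\operatorname{Var}_i\big(F_i+\tfrac12\varepsilon_i\big)-\tfrac14\operatorname{Var}_i(\varepsilon_i)\ge-\tfrac14\tilde\tau_i.\tag{D.5}
$$

For the middle term of (D.4), apply (C.3) to $\xi=B_ia$, then Lemma D.1 and (C.4):

$$
\sum_{j\ne i}P_{ij}^2\,\mathbb E_i[a_j']=-\mathbb E_i[s^\top B_ia]\le\operatorname{Tr}A_i+w_i,
\qquad w_i:=\tfrac12\mathbb E_i[S^\top A_iS+a^\top A_ia].\tag{D.6}
$$

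The functions $w_i$ are nonnegative, and Lemma D.1 gives

$$
\sum_i\mathbb Ew_i\le\tfrac56\mu\big(T+\|Qa\|^2\big).\tag{D.7}
$$

For $\mu\le1/12$ we have $\frac52p_i/q_i\le3\mu$ and $q_i^{-2}\le\min\{\frac65,\,1+3\mu\}$. Thus (D.4)–(D.6) imply

$$
m_i'\ge-3\mu-\tfrac65w_i-\tfrac14(1+3\mu)\tilde\tau_i .
$$

*Step 3: application of the transport bound.* Observe that

$$
\tfrac14(1+3\mu)\tilde\tau_i=\tfrac14(1-3\mu)\tilde\tau_i+\tfrac32\mu\tilde\tau_i\le(1-3\mu)t+\tfrac14(\tilde\tau_i-4t)_++\tfrac32\mu\tilde\tau_i .
$$

Proposition 2.4 therefore applies to $m$ with

$$
1-\beta=(1-3\mu)(1-t),\qquad h_i=\tfrac14(\tilde\tau_i-4t)_++\tfrac32\mu\tilde\tau_i+\tfrac65w_i .
$$

Passing to the limit with (D.3) and (D.7) gives

$$
\Delta\le\frac{R}{2(1-3\mu)(1-t)}+\frac12\sum_i\mathbb E(\tau_i-4t)_++3\mu R+2\mu(2T-R).
$$

By (D.1), $(1-3\mu)^{-1}\le1+4\mu$, and the first term is at most $\frac{R}{2(1-t)}+2\mu T$. Since $R\le T$, the last two terms sum to at most $5\mu T$. This proves (2.4).

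The choice $t=0$ gives (2.5). For (2.6), use $(\tau-4t)_+\le\tau^2/(16t)$ and

$$
\inf_{0<t<1}\Big(\frac x{1-t}+\frac yt\Big)=(\sqrt x+\sqrt y)^2\qquad(x,y\ge0).\qquad∎
$$

## Appendix E. The closed-form subspace: proof of Theorem 2.5

(i) Since $(a_i^J)'=J_i\ge0$, Proposition 2.4 applies with $\beta=0$ and $h_i=0$. It gives $\Delta(V)\le\frac12\operatorname{Tr}(QC^J)$. Ky Fan's principle identifies the minimizer.

(ii) Put $K=-\nabla^2\log\pi$. The score $s$ is Lipschitz, so (C.1) and (C.2) with $F=\eta\cdot s$ give

$$
\operatorname{Var}_i(\eta\cdot s)=\mathbb E_i[\eta^\top K\eta]-\eta_i^2\le L|\eta|^2.\tag{E.1}
$$

In particular, $J_i=\operatorname{Var}_i(s_i)=\mathbb E_iK_{ii}-1\in[0,L-1]$. Hence $L\ge1$, $\mu\le\frac14$, and $a^J$ is Lipschitz. The field $\xi=S+a^J$ has mean zero. Its Jacobian

$$
N=\operatorname{diag}\big(1+J_i(z_i)\big)-K
$$

is symmetric and satisfies $\mathbb E_iN_{ii}=0$.

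Choose a sequence of Lipschitz additive fields $b$ with $\varepsilon:=Q(\xi+b)\to\mathcal E$. We may take $b$ to have mean zero, because $\xi$ and $\mathcal E$ have mean zero. We bound $\|b\|$.

Fix $i$. Put $\eta=(I+P)e_i$, so that $\eta_i=1+p_i$ and $|\eta|^2=1+3p_i\le\frac74$. The matrix $X=N+\operatorname{diag}(b_j')$ is symmetric, and therefore

$$
\partial_\eta\varepsilon_i=e_i^\top(I-P)X(I+P)e_i=X_{ii}-(PXP)_{ii}.
$$

Apply (C.2) to $\varepsilon_i$, and use $\mathbb E_ib_j'=-\mathbb E_i[b_js_j]$ for $j\ne i$, which follows from (C.3). The mean-zero function $u_i:=(1-p_i^2)b_i-(1+p_i)\mathbb E_i\varepsilon_i$ then satisfies

$$
u_i'=-\operatorname{Cov}_i(\varepsilon_i,\eta\cdot s)-\sum_{j\ne i}P_{ij}^2\,\mathbb E_i[b_js_j]+\mathbb E_i(PNP)_{ii}.
$$

Regard each of the three terms as a vector indexed by $i$, and estimate its $L^2$ norm.

- By (E.1), the first has norm at most $\frac12\sqrt{7L}\,\|\varepsilon\|$.
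- For $j\ne i$, (C.1) and (E.1) give $|\mathbb E_i[b_js_j]|^2\le L\,\mathbb E_i[b_j^2]$. The row and column sums of $(P_{ij}^2)$ are at most $\mu$. By Cauchy–Schwarz, the second has norm at most $\mu\sqrt L\,\|b\|$.
- The rows of $V$ have squared norm at most $\mu$, so $\sum_i(PNP)_{ii}^2\le\mu|V^\top NV|_F^2$. The third therefore has norm at most $\sqrt\mu\,(L\sqrt r+\Gamma)$.

The Gaussian Poincaré inequality gives $\|u\|\le\|u'\|$. By (2.3), $\|u\|\ge(1-\mu^2)\|b\|-o(1)$. Since $1-\mu^2-\mu\sqrt L\ge11/16$, we conclude that

$$
\limsup\|b\|\le2\sqrt{LR}+\tfrac32\sqrt\mu\,(L\sqrt r+\Gamma).
$$

Finally, $\|Q\xi\|\le\|\varepsilon\|+\|b\|$ and $L\ge1$, so

$$
\tfrac12\operatorname{Tr}(QC^J)\le\tfrac12\Big(3\sqrt{LR}+\tfrac32\sqrt\mu\,(L\sqrt r+\Gamma)\Big)^2\le9LR+\tfrac92\mu\,(L^2r+\Gamma^2).
$$

Part (i) now gives (2.8). ∎
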